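# Tight Bounds for Depth-Dependent Belief Discretization with a Fixed Number of States

Claude

*Autonomous unpublished manuscript*

## Abstract

A planner for a Partially Observable Markov Decision Process (POMDP) can keep its belief tree small by merging beliefs, using a separate discretization at each depth. We determine how small the tree can be if the policy stored in it must be near-optimal. Consider $k+1\ge2$ hidden states, rewards in $[0,1]$ and effective horizon $H=1/(1-\gamma)\ge2$. Our bounds are worst-case over finite action and observation sets, with constants depending only on $k$. For every nonincreasing schedule of layer sizes $W_t$, the best achievable policy loss is $\Theta\big(\sum_{t\ge1}\gamma^t\min\{1,HW_t^{-2/k}\}\big)$. When $\epsilon/H$ is below a small constant, loss $\epsilon$ takes $\Theta\big(H(H^2/\epsilon)^{k/2}\big)$ nodes under the best schedule. The coarsening rate proposed by Grover and Dimitrakakis instead forces a node budget of $\Theta\big(H(H^{3/2}/\epsilon)^k\big)$, however the covers are chosen. The hard instances have two actions and a number of observations polynomial in $H/\epsilon$.

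## 1 Introduction

An agent that cannot see the state of its environment acts on a belief, which is a distribution over the possible states. To look ahead, it builds a tree of future beliefs. This tree grows exponentially with depth, so planners merge similar beliefs into a single node.

Grover and Dimitrakakis (2021) proposed merging more aggressively at greater depth, where discounting makes errors cheaper. Their Finite Memory Planner (FMP) rounds the beliefs at depth $t$ to a grid whose mesh is proportional to $\gamma^{-t}$. For $k+1$ states and error $\epsilon$, their memory bound is of order $(H^3\epsilon^{-1}\log(H/\epsilon))^{k+1}$.

We ask how far this idea can be taken. We allow any covers and any rounding rule, chosen separately at each depth with full knowledge of the model. For a fixed number of states, we find the worst-case loss of the best such tree up to a constant factor, uniformly in the horizon and the accuracy.

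We judge a tree by the policy that it stores. Our lower bounds do not apply to a planner that only reports a root value, or that replans from the exact belief after every step.

### 1.1 Related work

The usual analyses of belief discretization use Lipschitz continuity of the value function and lead to about $(H^2/\epsilon)^k$ representative beliefs (Pineau et al., 2003; Hsu et al., 2007). Finite windows of history give upper bounds under filter stability (Kara and Yüksel, 2022). Our upper bounds use the classical quadratic rate for approximating convex functions (Dudley, 1974; Bronshtein and Ivanov, 1975). The matching lower bound is our main contribution.

The closest POMDP lower bound that we know is due to Kutay et al. (2026). They apply Fano's inequality at each time, treating the memory as an arbitrary summary of the whole history. That bound vanishes for two-action problems, where a single bit can store the optimal action. We instead measure the cost of updating the summary at every step.

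This cost also appears in the streaming coin problem. Computing the majority of $n$ random bits, or detecting a bias of order $n^{-1/2}$, needs $n^{\Omega(1)}$ memory states even with a free clock (Braverman et al., 2020, 2021). There are direct-sum versions for several coins (Braverman et al., 2020, 2024). These results determine the number of bits up to a constant factor. Our hard instance is built from such coins, but we need the number of *states* up to a constant factor, at every accuracy. The clock cannot be ignored, since it can greatly reduce the memory needed for hypothesis testing (Cover, 1969).

Our main tool is the weak-type inequality of Calderón and Zygmund (1952), in its parabolic form (Jones, 1964). The idea of combining such an inequality with positivity to rule out concentration comes from geometric measure theory (Allard, 1986; De Philippis and Rindler, 2016).

**Contributions.** For a fixed number of states, and in the worst case over finite action and observation sets:

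1. We determine the policy loss of every nonincreasing schedule of layer sizes, up to constants.
2. We determine the order of the total memory needed for small relative loss, over all schedules.
3. We show that coarsening the mesh at a geometric rate faster than $\gamma^{-t/2}$ worsens the accuracy exponent. The rate of FMP doubles it.
4. We show that, for small relative loss, depth dependence saves only a constant factor in width over a randomized controller that ignores depth.

**Organization.** Section 2 defines the model and the trees that we study. Section 3 outlines the argument, states the results and proves them. Section 4 describes the planner behind the upper bound, and Section 5 compares the bounds.

## 2 Setting

We first fix the model, then recall its basic equations, and finally define discretized trees.

### 2.1 Model Definition

**Definition 1 (POMDP).** A POMDP has finite sets $S,A,O$ of states, actions and observations. It starts in $s_0\sim b_0$. After action $a_t$, the agent earns $R(s_t,a_t)\in[0,1]$, the state moves to $s_{t+1}\sim T(\cdot\mid s_t,a_t)$, and the agent sees only $o_{t+1}\sim Z(\cdot\mid s_{t+1})$. The value of a policy is $\mathbb E\sum_{t\ge0}\gamma^tR(s_t,a_t)$.

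Throughout, $S=\{0,\dots,k\}$ with $k\ge1$, $\gamma\in[1/2,1)$ and $H=1/(1-\gamma)$. Thus $\gamma^H\ge1/4$. The positive constants $c,C$ may change from line to line. They, and the constants in $O$, $\Theta$ and $\asymp$, depend only on $k$ unless stated otherwise. The norm $|\cdot|$ is Euclidean.

### 2.2 Equations

The exact belief is $b_t=F(b_{t-1},a_{t-1},o_t)$, where

$$F(b,a,o)(s')\propto Z(o\mid s')\sum_sT(s'\mid s,a)b(s).$$

The optimal value satisfies

$$V^*(b)=\max_a\Big\{\sum_s b(s)R(s,a)+\gamma\,\mathbb E_oV^*(F(b,a,o))\Big\}.\tag{1}$$

The value of a fixed policy is a linear function $\alpha\cdot b$ of the initial belief, with $\alpha\in[0,H]^S$ (Smallwood and Sondik, 1973). We write $\alpha_b$ for the vector of a deterministic policy that is optimal at $b$.

### 2.3 Plans and schedules

**Definition 2 (Plan).** A plan has a finite layer of nodes at each depth $t\ge0$, with a single root at depth $0$. Each node specifies an action and, for each observation, a successor in the next layer. The *loss* of the plan is $V^*(b_0)$ minus the value of following it.

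A plan has *height* $h$ if each layer deeper than $h$ is a single node playing a fixed default action. Its *memory* is then the number of nodes at depths $0,\dots,h$.

Keeping the maximizing action at each node of an FMP tree gives a plan. The Lipschitz recursion that bounds the root value error of FMP also applies to the linear value of this plan. It therefore bounds the loss as well, up to a constant factor.

**Definition 3 (Schedule).** A schedule is a sequence $\mathbf W=(W_t)_{t\ge1}$ of reals $W_t\ge1$. A plan obeys it if layer $t$ has at most $W_t$ nodes. For given $k$ and $\gamma$, let $\mathcal L(\mathbf W)$ be the supremum over POMDPs of the least loss of a plan obeying $\mathbf W$.

Let $m_t$ be the node visited at depth $t$. Define the node belief and the belief just before merging by

$$\hat b_t=\Pr(s_t=\cdot\mid m_t),\qquad \tilde b_t=F(\hat b_{t-1},a_{t-1},o_t).$$

Since $a_{t-1}$ is a function of $m_{t-1}$, and $m_t$ is a function of $(m_{t-1},o_t)$, Bayes' rule gives

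$$\tilde b_t=\mathbb E[b_t\mid m_{t-1},o_t],\qquad \hat b_t=\mathbb E[\tilde b_t\mid m_t]=\mathbb E[b_t\mid m_t].\tag{2}$$

## 3 Analysis

By convexity, one layer of beliefs can be merged into $W$ nodes at a cost of $O(HW^{-2/k})$. Paying this at each of about $H$ depths gives the upper bound.

For the lower bound we must show that these costs really add up. Our instance has a weak sensor, so the belief moves like a random walk with steps of size about $H^{-1/2}$. A plan might try to save nodes by keeping its beliefs in a few finely resolved clusters, which it moves and splits as the depth increases. Lemma 4 rules this out: unless the plan has already lost a constant fraction of the information, its node beliefs are spread out at most depths. Each such depth then incurs a full quantization error.

### 3.1 Main Result

**Theorem 1 (Loss of a schedule).** For every nonincreasing schedule,

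$$c\,\mathcal E(\mathbf W)\le\mathcal L(\mathbf W)\le9k\,\mathcal E(\mathbf W),\qquad \mathcal E(\mathbf W)=\sum_{t\ge1}\gamma^t\min\{1,HW_t^{-2/k}\}.$$

The lower bound holds for a POMDP with two actions and $O\big((H/\mathcal E(\mathbf W))^{k+1}\big)$ observations.

The next theorem does not assume monotone layer sizes. A *controller* with $W$ memory states chooses actions from its memory state and updates that state after each observation. It is *time-invariant* if these rules do not depend on $t$.

**Theorem 2 (Memory).** There is $c_0=c_0(k)>0$ such that the following hold for $0<\epsilon\le c_0H$.

1. Every POMDP has a plan with loss at most $\epsilon$ and memory at most $CH(H^2/\epsilon)^{k/2}$. It also has a time-invariant randomized controller with loss at most $\epsilon$ and at most $C(H^2/\epsilon)^{k/2}$ memory states.
2. There is a POMDP with two actions and $O((H/\epsilon)^{k+1})$ observations in which every finite-height plan with loss at most $\epsilon$ has memory at least $cH(H^2/\epsilon)^{k/2}$. In this POMDP, every controller with loss at most $\epsilon$ has at least $c(H^2/\epsilon)^{k/2}$ memory states, even if it is randomized and depends on time.

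A mesh growing like $\gamma^{-\theta t}$ on the $k$-dimensional simplex gives layer sizes shrinking like $\gamma^{\theta kt}$. FMP uses $\theta=1$.

**Corollary 1 (Geometric schedules).** Let $\theta\ge0$ and $W_t=\max\{1,w\gamma^{\theta kt}\}$, and suppose that $\rho=Hw^{-2/k}\le1/2$. With constants depending on $k$ and $\theta$,

$$\mathcal L(\mathbf W)\asymp\begin{cases}H\rho&\theta<1/2,\\ H\rho\log(1/\rho)&\theta=1/2,\\ H\rho^{1/(2\theta)}&\theta>1/2.\end{cases}$$

For $\theta=1$ and sufficiently small $\epsilon/H$, the least $w$ that guarantees loss $\epsilon$ is therefore of order $(H^{3/2}/\epsilon)^k$. The node budget $\sum_{t:W_t>1}W_t$ is then of order $H(H^{3/2}/\epsilon)^k$.

### 3.2 Proofs

#### Upper bounds

The first lemma is the classical convex approximation bound. We prove it using the parametrization of Minty (1962).

**Lemma 1.** For every $W\ge1$, the belief simplex can be partitioned into at most $W$ classes so that any $b,b'$ in the same class satisfy

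$$V^*(b)\le\alpha_{b'}\cdot b+9kHW^{-2/k}.$$

*Proof.* Let $\bar b=(b(1),\dots,b(k))$ and $\psi(b)_i=(\alpha_b(i)-\alpha_b(0))/H$. Cut $[-1,2]^k$ into $\lfloor W^{1/k}\rfloor^k$ equal cubes, each of side at most $6W^{-1/k}$. Classify $b$ by the cube containing $\bar b+\psi(b)$. Since $\alpha_{b'}$ is optimal at $b'$,

$$\begin{aligned}V^*(b)-\alpha_{b'}\cdot b&\le(\alpha_b-\alpha_{b'})\cdot(b-b')\\&=H(\psi(b)-\psi(b'))\cdot(\bar b-\bar b')\\&\le\tfrac H4\,|\bar b+\psi(b)-\bar b'-\psi(b')|^2\le9kHW^{-2/k}.\qquad\square\end{aligned}$$

**Lemma 2.** For every POMDP, every schedule and every $0\le h\le\infty$, some plan obeying the schedule has loss at most

$$9kH\sum_{t=1}^h\gamma^tW_t^{-2/k}+H\gamma^{h+1}.$$

If $h$ is finite, the plan has height $h$.

*Proof.* Build the layers in order. Each node at depth $t\le h$ plays an action that is optimal for $\hat b_t$. For $1\le t\le h$, let $m_t$ be the class of $\tilde b_t$ given by Lemma 1 with $W=W_t$. Fix a belief $b'$ in this class. By (2),

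$$\mathbb E[V^*(\tilde b_t)\mid m_t]\le\alpha_{b'}\cdot\hat b_t+9kHW_t^{-2/k}\le V^*(\hat b_t)+9kHW_t^{-2/k}.$$

By (1), $\mathbb EV^*(\hat b_t)=\mathbb ER(s_t,a_t)+\gamma\,\mathbb EV^*(\tilde b_{t+1})$ for $t\le h$. Chain these relations and use $V^*(\tilde b_{h+1})\le H$. For infinite $h$, pass to the limit. $\square$

#### Node beliefs spread out

Let $g_m$ be the centered Gaussian density on $\mathbb R^k$ with covariance $mI$. We use the following standard facts, for $j\le4$:

$$\|\nabla^jg_m\|_1\le Cm^{-j/2},\qquad\int|x|^2|\nabla^2g_m|\le C,\qquad\partial_mg_m=\tfrac12\Delta g_m.\tag{3}$$

Let $\operatorname{vol}$ be counting measure times Lebesgue measure on $\mathbb Z\times\mathbb R^k$. The next lemma is a discrete-time version of the parabolic Calderón–Zygmund inequality. We include the standard proof to show that it is uniform in $L$.

**Lemma 3.** Fix $L\ge1$ and coordinates $i,j$. Let $\Phi_t=\partial_i\partial_jg_{t+L}$ for $t\ge0$, and $\Phi_t=0$ for $t<0$. Let $\nu=(\nu_s)_{s\in\mathbb Z}$ be a signed measure on $\mathbb Z\times\mathbb R^k$ with finite total variation $\|\nu\|$, and put $(\Phi*\nu)(t,x)=\sum_s(\Phi_{t-s}*\nu_s)(x)$. Then for all $\lambda>0$,

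$$\operatorname{vol}\{|\Phi*\nu|>\lambda\}\le C\|\nu\|/\lambda.$$

*Proof.* The Fourier transforms in $x$ satisfy $\sum_t|\widehat\Phi_t(\omega)|\le|\omega|^2/(e^{|\omega|^2/2}-1)\le2$. Young's inequality in $t$ and Plancherel's theorem give $\|\Phi*f\|_2\le2\|f\|_2$.

A *cell* of side $r\in\{1,2,4,\dots\}$ is the product of a block of times $\{ar^2,\dots,(a+1)r^2-1\}$, with $a\in\mathbb Z$, and a dyadic cube of side $r$. Call a cell $Q$ *heavy* if $|\nu|(Q)>\lambda\operatorname{vol}(Q)$. Partition $\mathbb Z\times\mathbb R^k$ into the maximal heavy cells and the remaining cells of side $1$.

Let $f=\nu(Q)/\operatorname{vol}(Q)$ on each part $Q$. By maximality $|f|\le2^{k+2}\lambda$, and also $\|f\|_1\le\|\nu\|$. Chebyshev's inequality gives

$$\operatorname{vol}\{|\Phi*f|>\lambda/2\}\le16\|f\|_2^2/\lambda^2\le C\|\nu\|/\lambda.$$

Consider a part $Q$ of side $r$, and a point $(s_0,y_0)\in Q$ at its first time. If $Q$ is heavy, let

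$$Q^*=\{(t,x):s_0\le t<s_0+2r^2,\ |x-y_0|\le(\sqrt k+1)r\}.$$

Otherwise let $Q^*=\emptyset$. The sets $Q^*$ have total volume at most $C\|\nu\|/\lambda$. We claim that for all $(s,y)\in Q$,

$$\int_{(Q^*)^c}|\Phi_{t-s}(x-y)-\Phi_{t-s_0}(x-y_0)|\,d\operatorname{vol}(t,x)\le C.\tag{4}$$

Times $t<s_0$ contribute nothing. By (3), a time with $m=t-s_0\ge2r^2$ contributes at most $C(rm^{-3/2}+r^2m^{-2})$, and these terms sum to at most $C$. Each of the other $2r^2$ times contributes at most $C/r^2$. For heavy $Q$ this follows from $\int_{|x|\ge r}|\Phi_t|\le C/r^2$, and for other $Q$ it follows from $r=1$ and $\|\Phi_t\|_1\le C$. This proves (4).

The restrictions of $\nu-f$ to the parts have zero mass, and their total variations sum to at most $2\|\nu\|$. By (4), the integral of $|\Phi*(\nu-f)|$ outside $\bigcup Q^*$ is at most $C\|\nu\|$. Markov's inequality completes the proof. $\square$

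The next lemma concerns a walk that alternates nearly isotropic steps with merges.

**Lemma 4 (Spreading).** Let $B,L\ge1$ and $0<\eta\le1/2$. Let $y_0=0,z_1,y_1,\dots,z_n,y_n$ be random vectors in $\mathbb R^k$ taking finitely many values, and put $\xi_t=z_t-y_{t-1}$. Suppose that:

- (a) for every $t$, we have $|\xi_t|\le B$, $\ \mathbb E\big|\mathbb E[\xi_t\mid y_{t-1}]\big|\le\eta/\sqrt n$ and $\mathbb E\big\|\mathbb E[\xi_t\xi_t^\top\mid y_{t-1}]-I\big\|\le\eta$;
- (b) for every $t$, we have $\mathbb E[z_t\mid y_t]=y_t$;
- (c) $\sum_{t=1}^n\mathbb E|z_t-y_t|^2\le\eta n$.

Let $p_t(x)=\mathbb Eg_L(x-y_t)$, and let TV denote total variation distance. Then

$$\frac1n\sum_{t=0}^{n-1}\mathrm{TV}(p_t,g_{t+L})\le C\big(\eta\log(1/\eta)+B^3L^{-1/2}\big).$$

*Proof.* Write $m=L+t-s$. Telescoping as in Lindeberg's method,

$$\begin{aligned}p_t(x)-g_{t+L}(x)={}&\sum_{s=1}^t\mathbb E[g_m(x-y_s)-g_m(x-z_s)]\\&+\sum_{s=1}^t\mathbb E[g_m(x-y_{s-1}-\xi_s)-g_{m+1}(x-y_{s-1})].\end{aligned}$$

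In the first sum, put $w=z_s-y_s$ and expand about $y_s$. The linear term has mean zero by (b), so the summand equals

$$-\mathbb E\int_0^1(1-r)\,w^\top\nabla^2g_m(x-y_s-rw)\,w\,dr.$$

In the second sum, expand about $y_{s-1}$ and put $\Sigma_s=\mathbb E[\xi_s\xi_s^\top\mid y_{s-1}]$. By (3) and (a), the summand equals

$$\tfrac12\sum_{i,j}\mathbb E\big[(\Sigma_s-I)_{ij}\,\partial_i\partial_jg_m(x-y_{s-1})\big]$$

plus a function of $L^1$ norm at most $C(\eta n^{-1/2}m^{-1/2}+B^3m^{-3/2})$.

Both displayed terms are convolutions of second derivatives of $g_m$ with measures that do not depend on $t$. Hence $p_t-g_{t+L}=e_t+e_t'$, where $\|e_t'\|_1\le C(\eta+B^3L^{-1/2})$ and $e$ is a sum of $k^2$ functions of the form in Lemma 3. By (a) and (c), each of these has $\|\nu\|\le\eta n$. Thus

$$\operatorname{vol}\{|e|>\lambda\}\le C\eta n/\lambda.$$

We now use positivity. Since $p_t\ge0$,

$$\mathrm{TV}(p_t,g_{t+L})=\int(g_{t+L}-p_t)_+\le\int\min\{g_{t+L},|e_t|\}+\|e_t'\|_1.$$

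Put $\bar n=n+L$. For both $a=1/2$ and $a=1+1/k$, Markov's inequality gives

$$\operatorname{vol}\{(t,x):0\le t<n,\ g_{t+L}(x)>\lambda\}\le C\lambda^{-a}\sum_{t=0}^{n-1}(t+L)^{k(1-a)/2}\le C\lambda^{-a}n\,\bar n^{k(1-a)/2}.$$

Integrate the smallest of these three volume bounds over $\lambda=\mu\bar n^{-k/2}$. This yields

$$\sum_{t=0}^{n-1}\int\min\{g_{t+L},|e_t|\}\le Cn\int_0^\infty\min\{\mu^{-1/2},\ \eta/\mu,\ \mu^{-1-1/k}\}\,d\mu.$$

Splitting at $\mu=\eta^2$ and $\mu=\eta^{-k}$ bounds the last integral by $C\eta\log(1/\eta)$. $\square$

#### The hard instance

We choose a large constant $K\ge144|S|^2$ and then a small constant $\tau\le1/(2K)$. Both depend only on $k$, and the estimates used to choose $\tau$ have constants independent of $\tau$. Put

$$n=\lceil H\rceil,\qquad\beta^2=\tau/n,\qquad\kappa=K\beta^2.$$

For an integer $q\ge2$, let $G$ be the set of midpoints of the $q$ equal subintervals of $[-1,1]$. A uniform point of $G$ has mean zero and variance $v\in[1/4,1/3]$.

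The POMDP $\mathcal P_q$ is defined as follows.

- **States.** The initial belief is the uniform distribution $u$. At each step, with probability $\kappa$, the state is redrawn from $u$, and otherwise it stays. The transition matrix is $P=(1-\kappa)I+\kappa u\mathbf 1^\top$.
- **Weak observations.** With probability $1-\beta^2$ the observation is labelled weak. It is a point $x\in\{0\}\times G^k$, drawn in state $s$ with probability $q^{-k}(1+\beta x_s)$.
- **Strong observations.** Otherwise it is labelled strong. It is a point $x\in G^{k+1}$, drawn in state $s$ with probability $q^{-k-1}(1+x_s)$.
- **Actions.** The agent guesses whether the state is $0$ and earns $1$ if it is right. Actions affect neither states nor observations.

Weak observations make the belief hard to track. Strong observations randomize the decision threshold, so that tracking errors in every direction cost reward. We prove the second property first.

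Let $N=\lceil1/\kappa\rceil+n$. Let $U(b)$ be the best probability of guessing correctly at depth $N$ when the initial belief is $b$.

**Lemma 5 (Curvature).** On the belief simplex, $U(b)$ is the sum of $c|b|^2$, a convex function, and a function bounded in absolute value by $C/q$.

*Proof.* Let $\Theta(o)$ be $\operatorname{diag}(1+\beta x_s)$ for a weak observation and $\operatorname{diag}(1+x_s)$ for a strong one. Under $\mathbb E_0$, let the observations be independent, each strong with probability $\beta^2$ and uniform on its grid. With $\chi=(1,-1,\dots,-1)$ and $\Pi=\Theta(o_N)P\cdots\Theta(o_1)P$,

$$U(b)=\tfrac12+\tfrac12\mathbb E_0|\chi\cdot\Pi b|.$$

Every outcome contributes a convex function. It therefore suffices to find the curvature on an event of constant probability.

We have $N\kappa\le2$, so $N\beta^2\le2/K$. With probability $n\beta^2(1-\beta^2)^{N-1}\ge\tau/2$, exactly one observation is strong and its time $j$ is among the last $n$. Condition on this event and on $j$, and write $\Pi=\Pi''\Theta(o_j)\Pi'$.

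The matrices $\Pi'$ and $\Pi''$ have means $P^j$ and $P^{N-j}$. For a weak observation, $\Theta-I$ has mean zero and norm at most $\beta$. By induction, a product containing $m$ weak factors has expected squared Frobenius distance at most $|S|m\beta^2e^{m\beta^2}$ from its mean. This is at most $6|S|/K$.

Since $1\le j\kappa\le2$ and $\kappa\le1/2$, the entries of $P^j$ lie in $[1/(2|S|),1]$ and its singular values are at least $1/16$. Also $\|P^{N-j}-I\|\le K\tau$. For large $K$ and small $\tau$, the following therefore hold with conditional probability at least $1/2$:

- the entries of $\Pi'$ lie in $[1/(4|S|),2]$, and its singular values are at least $1/32$;
- each coordinate of $\chi'=\Pi''^\top\chi$ is within $1/2$ of that of $\chi$.

Fix such matrices and put $p=\Pi'b$. The entries of $p$ lie in $[1/(4|S|),2]$. It remains to average

$$\Big|a_0p_0-\sum_{i\ge1}a_ip_i\Big|,\qquad a_s=|\chi'_s|(1+x_s),$$

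over the strong observation $x$. Replacing $G$ by the uniform distribution on $[-1,1]$ changes the average by at most $C/q$. The vector $a$ then has density at least $3^{-|S|}$ on the box $[0,1]\times[0,\sigma]^k$, where $\sigma=1/(8k|S|)$. So the average is a convex function plus a positive constant times the average over this box.

On the box, $z=\sum_{i\ge1}a_ip_i$ lies in $[0,p_0]$, and so

$$\int_0^1|a_0p_0-z|\,da_0=p_0/2-z+z^2/p_0.$$

The mean of $z^2$ is $\frac{\sigma^2}4(\sum_{i\ge1}p_i)^2+\frac{\sigma^2}{12}\sum_{i\ge1}p_i^2$. A squared linear function divided by $p_0$ is convex. The box average is thus a convex function plus $\frac{\sigma^2}{12}\phi(b)$, where $\phi(b)=\sum_{i\ge1}p_i^2/p_0$.

Take a direction $h$ with $\mathbf 1\cdot h=0$, and put $h'=h-\frac{(\Pi'h)_0}{p_0}b$. The second derivative of $\phi$ along $h$ is $\frac2{p_0}|\Pi'h'|^2\ge c|h'|^2$. Since $h=h'-(\mathbf 1\cdot h')b$, we have $|h|\le C|h'|$. Hence $\phi(b)-c|b|^2$ is convex on the simplex. $\square$

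Call a belief *central* if all its entries are at least $1/(2|S|)$.

**Lemma 6 (Tracking error).** Start $\mathcal P_q$ from a central belief $b_0$, and condition on the first $n$ observations being weak. If at least half of the layers $1,\dots,n$ of a plan have at most $W$ nodes, then

$$\mathbb E\big|b_n-\mathbb E[b_n\mid m_n]\big|^2\ge c\min\{1,nW^{-2/k}\}-C/q^2.$$

*Proof.* The labels are independent of the states, so we may work in the model with only weak observations. Identify beliefs and observations with their last $k$ coordinates, which can only decrease distances.

Put $J(b)=\operatorname{diag}(b)-bb^\top$. Then $J(b)\preceq I$ and

$$x^\top J(b)x=\operatorname{Var}_{s\sim b}(x_s)\ge\sum_{i\ge1}b(0)b(i)x_i^2.\tag{5}$$

From belief $b$, with $p=(1-\kappa)b+\kappa u$, the next observation has law $q^{-k}(1+\beta p\cdot x)$. Its mean is $O(\beta)$ and its second moment matrix is $vI$. The Bayes update is

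$$F(b,x)=p+\frac{\beta J(p)x}{1+\beta p\cdot x}=b+\beta J(b)x+\beta^2\Psi(b,x).\tag{6}$$

Since $\kappa=K\beta^2$, the middle expression is smooth in $(b,x,\beta)$. By Taylor's theorem, $\Psi$ and its first derivatives in $(b,x)$ are bounded by $C$, uniformly for small $\beta$.

*Step 1: merging errors persist.* Let $D_t=\mathbb E|b_t-\hat b_t|^2$ and $\ell_t=\mathbb E|\tilde b_t-\hat b_t|^2$. By (2), $D_t=\mathbb E|b_t-\tilde b_t|^2+\ell_t$. By (6),

$$\mathbb E[b_t-\tilde b_t\mid o_1,\dots,o_{t-1}]=b_{t-1}-\hat b_{t-1}+O\big(\beta^2|b_{t-1}-\hat b_{t-1}|\big).$$

Jensen's inequality gives $D_t\ge(1-C\beta^2)D_{t-1}+\ell_t$. For small $\tau$, it follows that $D_n\ge\frac12\sum_t\ell_t$.

*Step 2: rescaling.* Define

$$\Lambda=(\beta\sqrt vJ(b_0))^{-1},\qquad y_t=\Lambda(\hat b_t-b_0),\qquad z_t=\Lambda(\tilde b_t-b_0).$$

By (5), the singular values of $\Lambda$ lie in $[1/\beta,C/\beta]$. Thus

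$$D_n\ge c\,\frac\tau n\sum_{t=1}^n\mathbb E|z_t-y_t|^2.\tag{7}$$

The increments of $b_t$ have size $O(\beta)$ and conditional mean $O(\beta^2)$. So for $t\le n$,

$$\mathbb E|\hat b_t-b_0|^2\le\mathbb E|b_t-b_0|^2\le C\tau.\tag{8}$$

By (6),

$$\xi_t=z_t-y_{t-1}=v^{-1/2}J(b_0)^{-1}J(\hat b_{t-1})\,o_t+O(\beta).$$

This is bounded by a constant $B\ge1$. Given $y_{t-1}$, its mean is $O(\beta)$ and its second moment matrix is $I+O(|\hat b_{t-1}-b_0|+\beta)$. By (8), condition (a) of Lemma 4 holds whenever $\eta\ge C\sqrt\tau$. Condition (b) follows from (2).

Choose $L$ and $\eta$ so that the bound in Lemma 4 is at most $1/80$. Call a belief *interior* if all its $k+1$ entries are at least $1/(4|S|)$. Now fix $\tau$ small enough that (a) and all earlier requirements hold, together with the following two:

- each $\hat b_t$ with $t\le n$ is interior with probability at least $9/10$, by (8);
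- for interior $b$, we have $|\Lambda F(b,x)-\Lambda F(b,x')|\ge c|x-x'|$, by (5) and (6).

If condition (c) fails, then (7) gives $D_n\ge c\tau\eta$ and we are done. So assume that Lemma 4 applies.

*Step 3: many depths incur a quantization error.* Call $t\in\{0,\dots,n-1\}$ *good* if layer $t+1$ has at most $W$ nodes, $t+1\ge n/8$, and $\mathrm{TV}(p_t,g_{t+L})\le1/10$. At least $n/2-n/8-n/8=n/4$ depths are good. Fix one, and let $\Gamma$ be the set of at most $W$ values of $y_{t+1}$.

Let $\zeta\sim g_L$ be independent of everything else, so that $y_t+\zeta$ has density $p_t$. Choose a constant $r$ with $\Pr(|\zeta|>r)\le1/10$. Let $f(x)$ count the points of $\Gamma$ within distance $r+B+1$ of $x$. Since $g_{t+L}\le Cn^{-k/2}$, we have $\int fg_{t+L}\le C_1Wn^{-k/2}$ for a constant $C_1$. Put

$$d=\max\{1,\,10C_1Wn^{-k/2}\}.$$

Markov's inequality and the TV bound give $\Pr(f(y_t+\zeta)>d)\le2/10$. So with probability at least $6/10$, the belief $\hat b_t$ is interior and at most $d$ points of $\Gamma$ lie within $B+1$ of $y_t$. Condition on a node $m_t$ with both properties.

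Let $\delta=c_1d^{-1/k}$, where $c_1\le1$ is a small constant. Then $\delta^2\asymp\min\{1,nW^{-2/k}\}$. If $\delta<1/q$ the lemma is trivial, so assume $\delta\ge1/q$.

Only the points of $\Gamma$ within $B+1$ of $y_t$ can be within $\delta$ of $z_{t+1}$. The observations that put $z_{t+1}$ within $\delta$ of any one point form a set of diameter at most $C\delta$. This set has probability at most $2(1/q+C\delta)^k\le C\delta^k$. A union bound shows that $z_{t+1}$ is within $\delta$ of $\Gamma$ with conditional probability at most $Cd\delta^k=Cc_1^k\le1/2$.

Hence $\mathbb E|z_{t+1}-y_{t+1}|^2\ge\frac3{10}\delta^2$ at each good depth. Substituting in (7) proves the lemma. $\square$

In $\mathcal P_q$, the optimal policy maximizes the expected reward at each depth separately. Let $\mathrm{reg}_t\ge0$ be the amount by which a plan falls short at depth $t$. Its loss is $\sum_t\gamma^t\mathrm{reg}_t$.

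**Lemma 7.** Let $r\ge0$ be an integer. If at least half of the layers $r+1,\dots,r+n$ of a plan for $\mathcal P_q$ have at most $W$ nodes, then

$$\mathrm{reg}_{r+n+N}\ge c\min\{1,HW^{-2/k}\}-C/q.$$

*Proof.* The difference $b_t-Pb_{t-1}$ has conditional mean zero. Its norm is at most $4\beta$ after a weak observation and at most $\sqrt2$ after a strong one. Thus

$$\mathbb E|b_t-u|^2\le(1-\kappa)\mathbb E|b_{t-1}-u|^2+18\beta^2.$$

It follows that $\mathbb E|b_r-u|^2\le18/K$, so $b_r$ is central with probability at least $1/2$. The next $n$ observations are all weak with conditional probability at least $1-\tau\ge1/2$.

Condition on a history $o_1,\dots,o_r$ for which $b_r$ is central, and on these weak labels. Apply Lemma 6 to the plan restarted at $m_r$. Put $t=r+n$. The conditional mean minimizes squared error among functions of $m_t$, and $\hat b_t$ is such a function. Averaging gives

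$$\mathbb E|b_t-\hat b_t|^2\ge c\min\{1,HW^{-2/k}\}-C/q^2.$$

The optimal expected reward at depth $t+N$ is $\mathbb EU(b_t)$. The plan's action there depends only on $m_t$ and the next $N$ observations, so it earns at most $\mathbb EU(\hat b_t)$. By (2), Lemma 5 and Jensen's inequality, the difference is at least $c\,\mathbb E|b_t-\hat b_t|^2-C/q$. $\square$

Since $n+N\le CH$, we have $\gamma^{n+N}\ge c$. We use this in both proofs below.

**Proof of Theorem 1.** For the upper bound, let $h+1$ be the first depth with $HW_t^{-2/k}>1$, with $h=\infty$ if there is none. By monotonicity, the terms of $\mathcal E(\mathbf W)$ beyond $h$ sum to $H\gamma^{h+1}$. Lemma 2 gives loss at most $9k\,\mathcal E(\mathbf W)$.

For the lower bound, apply Lemma 7 with $W=W_{r+1}$ for every $r\ge0$. Any plan for $\mathcal P_q$ obeying $\mathbf W$ has loss at least

$$\sum_{r\ge0}\gamma^{r+n+N}\mathrm{reg}_{r+n+N}\ge c\,\mathcal E(\mathbf W)-CH/q.$$

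Take $q=\lceil C'H/\mathcal E(\mathbf W)\rceil$ for a large constant $C'$. $\square$

**Proof of Theorem 2.** *Part 1.* Apply Lemma 2 with

$$W_t=\big\lceil w\gamma^{tk/(k+2)}\big\rceil,\qquad w=(54kH^2/\epsilon)^{k/2},\qquad h=\lceil H\log(2H/\epsilon)\rceil.\tag{9}$$

We have $\sum_{t\ge1}\gamma^{tk/(k+2)}\le3H$. So the loss is at most $27kH^2w^{-2/k}+\epsilon/2=\epsilon$, and the memory is at most $1+h+3Hw=O(Hw)$.

For the controller we use domination by mixtures, as in Poupart and Boutilier (2003). Apply Lemma 1 with $W=(9kH^2/\epsilon)^{k/2}$, and choose an optimal policy at one belief in each class. Their vectors $\alpha_j$ satisfy $\max_j\alpha_j\cdot b\ge V^*(b)-\epsilon/H$ for all $b$.

Let $\alpha_{j,o}$ be the vector of the continuation of policy $j$ after observation $o$. By the minimax theorem, there is a distribution $\lambda_{j,o}$ such that, in every coordinate,

$$\sum_i\lambda_{j,o}(i)\alpha_i\ge\alpha_{j,o}-\epsilon/H.$$

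In memory state $j$, the controller plays the first action of policy $j$ and draws its next memory state from $\lambda_{j,o}$. Let $e$ be the largest difference between $\alpha_j(s)$ and the controller's value from $(j,s)$. Then $e\le\gamma(\epsilon/H+e)$, so $e\le\gamma\epsilon$. Starting from the best $j$ loses at most $\epsilon/H+\gamma\epsilon=\epsilon$.

*Part 2.* Take $\mathcal P_q$ with $q=\lceil H/\epsilon\rceil$. Suppose that a plan has loss at most $\epsilon$, and that among any $n$ consecutive layers at least half have at most $W$ nodes. Summing Lemma 7 gives

$$\epsilon\ge cH\min\{1,HW^{-2/k}\}-C\epsilon.$$

For small $c_0$, this forces $W\ge c(H^2/\epsilon)^{k/2}\ge4$.

In a plan with memory $M$, any $n$ consecutive layers contain at most $M+n$ nodes. We may therefore take $W=2(M+n)/n$, which gives $M\ge nW/4\ge cH(H^2/\epsilon)^{k/2}$.

For a controller with $W$ memory states, fix all its random coins so that the loss remains at most $\epsilon$. Unrolling it gives a plan with at most $W$ nodes per layer, and the bound on $W$ applies. $\square$

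**Proof of Corollary 1.** The interval $[\gamma^t,\gamma^{t-1}]$ has length $\gamma^{t-1}/H$, and its endpoints differ by a factor of at most two. Hence

$$\mathcal E(\mathbf W)=\sum_{t\ge1}\gamma^t\min\{1,\rho\gamma^{-2\theta t}\}\asymp H\int_0^1\min\{1,\rho x^{-2\theta}\}\,dx.$$

For $\theta=0$ the integral is $\rho$. Otherwise, splitting it at $x=\rho^{1/(2\theta)}$ gives the three cases. Apply Theorem 1. $\square$

## 4 Centroid Planner

The construction in Lemma 2 builds its tree one layer at a time, as FMP does.

**Building the tree.** Start with the belief $b_0$, which has probability one. For $t=1,\dots,h$:

1. Choose an optimal action for each belief in layer $t-1$.
2. Compute its Bayes updates and their probabilities.
3. Group the updates into at most $W_t$ classes by Lemma 1.
4. Represent each class by its probability-weighted mean, and give it the total probability of the class.

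Nodes at depth $h$ also play optimal actions, after which the plan uses the default action. The schedule (9) corresponds to a mesh growing like $\gamma^{-t/(k+2)}$.

**Calculating the value.** Each node belief is the exact distribution of the state given that node. The discounted, probability-weighted sum of node rewards is therefore the true value of the plan up to depth $h$.

Steps 1 and 3 use the optimal value function. The construction bounds the size of the resulting tree, and we make no claim about the time or working space needed to find it.

## 5 Discussion

The table compares the worst-case number of nodes for loss $\epsilon$, with $k$ fixed and $\epsilon/H$ small.

| Scheme | Number of nodes |
|---|---|
| FMP, as bounded by Grover and Dimitrakakis (2021) | $O\big((H^3\epsilon^{-1}\log(H/\epsilon))^{k+1}\big)$ |
| Budget for the best covers with the coarsening rate of FMP | $\Theta\big(H(H^{3/2}/\epsilon)^k\big)$ |
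| Best covers with the best schedule | $\Theta\big(H(H^2/\epsilon)^{k/2}\big)$ |
| Randomized controller sharing nodes across depths | $\Theta\big((H^2/\epsilon)^{k/2}\big)$ |

At a fixed small relative loss $\epsilon/H$, the optimal tree has $\Theta(H^{(|S|+1)/2})$ nodes, compared with the earlier bound of $O(H^{2|S|})$. In this regime the number of observations in our hard instance does not grow with $H$.

Some growth of $|O|$ with the accuracy is necessary for Theorem 2. Fix $\gamma$, keep the first $j$ layers unmerged, and continue as in Lemma 2. For small $\epsilon$ this uses $O_{k,\gamma}\big(|O|^j+(\gamma^j/\epsilon)^{k/2}\big)$ nodes. Taking $j$ to be a large constant shows that any instance attaining our lower bound has $\epsilon^{-\Omega(1)}$ observations.

## 6 Conclusion

For a fixed number of hidden states, one sum describes, up to constants, the worst-case policy loss of every discretization schedule that becomes coarser with depth. The errors made at different depths add up even when the covers are tailored to the instance. Slow coarsening attains the optimal memory, while the rate $\gamma^{-t}$ doubles the accuracy exponent of the node budget.

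We have not tracked how the constants depend on the number of states. It also remains open to find the joint dependence on horizon and accuracy when the observation set is fixed.
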